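# The Numerical Stability of Conjugate Gradient Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conjugate Gradient Pursuit computes Orthogonal Matching Pursuit with one directional update per atom and no matrix inversion. The two algorithms agree in exact arithmetic. We ask how much precision is needed for them to agree when the operations are rounded.**

**Suppose that $n$ unit norm atoms are selected and that their Gram matrix has no eigenvalue below $\lambda$. In a worst case model of rounding, errors grow by a factor of at most $28\lambda^{-1/4}$ per atom. For each $\lambda\le1/125$ we give dictionaries, with condition number bounded independently of $n$, on which a single error grows by at least $(20\lambda)^{-1/4}$ per atom. In this range, and for a sufficiently small tolerance and selection margin, the method therefore needs $\frac n4\log_2(1/\lambda)+\mathcal O(n)$ bits, apart from logarithmic terms. The exponent $1/4$ is due to the greedy rule. For atoms taken in an arbitrary order, the sharp exponent of the error amplification is $1/3$.**

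**The amplification is bounded independently of $n$, over all such dictionaries, exactly when $\lambda>1/5$, and its supremum is then $4\lambda/(5\lambda-1)$. A change to one stored scalar, known from Gram–Schmidt orthogonalisation, removes the exponential growth for every $\lambda$.**

***Index Terms*—Sparse Approximation, Orthogonal Matching Pursuit, Conjugate Gradient Pursuit, Rounding Errors, Gram–Schmidt Orthogonalisation.**

## I. Introduction

Greedy algorithms build a sparse approximation of a signal one waveform at a time. Given $\mathbf x\in\mathbb R^M$ and a dictionary $\mathbf\Phi\in\mathbb R^{M\times N}$ with unit norm columns $\phi_i$, called atoms, they look for a vector $\mathbf y$ with few non-zero entries for which

$$\mathbf r=\mathbf x-\mathbf\Phi\mathbf y \tag{1}$$

is small. Orthogonal Matching Pursuit (OMP) [1] repeatedly selects the atom most correlated with $\mathbf r$ and then minimises $\|\mathbf r\|$ over the coefficients of all selected atoms.

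Blumensath and Davies [2] showed that each of these minimisations can be done by a single step along a conjugate direction. Their Conjugate Gradient Pursuit (CGP) has the same iterates as OMP. They contrast it with the implementation in [1], noting that the matrix inverses updated there can harm stability. The stability of CGP itself is not analysed in [2], and is the subject of this paper.

Implementations of OMP have been compared experimentally in [3], and rounding errors in a different low memory implementation are analysed in [4]. The closest work concerns classical Gram–Schmidt orthogonalisation, which CGP performs in the inner product defined by the Gram matrix. For $n$ vectors with condition number $\kappa$, the classical bound on the loss of orthogonality is proportional to $\kappa^{n-1}$, see [5] and the survey [6]. A bound proportional to $\kappa^2$ was given in [7]. Smoktunowicz, Barlow and Langou [8] showed that it requires a particular formula for the normalisation, and gave numerical examples in which the usual formula does worse. Related algorithms are treated in [9] and [10]. CGP uses the usual formula.

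These results do not say whether errors really grow exponentially at a fixed condition number, or whether they can do so when the order of the vectors is chosen by OMP. We show that they can, and determine the worst rate up to a constant factor. If $\lambda$ is the smallest eigenvalue of the Gram matrix, the classical bound allows a factor of at least $\lambda^{-1/2}$ per vector. The true worst case amplification per atom has order $\lambda^{-1/3}$ for an arbitrary order and $\lambda^{-1/4}$ for the greedy order.

Our results are worst case statements in a model that allows any sufficiently small error in each operation. The upper bounds therefore apply to floating point arithmetic. The lower bound uses one admissible error and makes no claim about the roundings of a particular machine.

### A. Paper Overview

Section II describes the algorithm and the error model. Section III reduces the error analysis to one triangular matrix and gives the stable modification. Section IV contains the main result: the upper bound in subsection IV-A, the matching example in subsection IV-B and the resulting number of bits in subsection IV-C. Subsection IV-D treats arbitrary orders. Section V finds the threshold for bounded amplification.

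### B. Notation

We consider $n$ iterations of OMP and number the atoms so that $\phi_k$ is selected in iteration $k$. The residuals are $\mathbf r^0=\mathbf x,\mathbf r^1,\dots,\mathbf r^n$, and we assume that

$$\gamma_k=\langle\phi_k,\mathbf r^{k-1}\rangle\ne0.$$

The selections have *margin* $\chi\in(0,1]$ if $|\gamma_k|\ge|\langle\phi_i,\mathbf r^{k-1}\rangle|+\chi\|\mathbf x\|$ for all $k\le n$ and $i\ne k$. We assume $N\ge2$.

The Gram matrix of $\phi_1,\dots,\phi_n$ is $\mathbf G$, and $\lambda\in(0,1]$ is a lower bound on its eigenvalues. Coefficient vectors are padded with zeros as needed, and $\mathbf e_k$ is a coordinate vector. For a matrix $\mathbf A$, we write $\mathbf A_k$ for its leading $k\times k$ block, $\|\mathbf A\|$ for its spectral norm and $\|\mathbf A\|_\infty$ for its largest absolute row sum.

## II. Orthogonal Matching Pursuit and Conjugate Gradient Pursuit

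Let $\mathbf u_k$ be the vector supported on $\{1,\dots,k\}$, with $k^{th}$ entry one, for which $\mathbf\Phi\mathbf u_k$ is orthogonal to $\phi_1,\dots,\phi_{k-1}$. These vectors are the columns of a unit upper triangular matrix $\mathbf U$. With $\pi_k=\|\mathbf\Phi\mathbf u_k\|^2$ and $\mathbf\Pi=\operatorname{diag}(\pi_k)$, we have

$$\mathbf U^T\mathbf G\mathbf U=\mathbf\Pi,\qquad \mathbf V:=\mathbf U^{-1}=\mathbf\Pi^{-1}\mathbf U^T\mathbf G,\qquad \lambda\le\lambda\|\mathbf u_k\|^2\le\pi_k\le1. \tag{2}$$

Both $\|\mathbf U\|$ and $\|\mathbf V\|$ are at most $\sqrt{n/\lambda}$. Iteration $k$ of OMP projects the residual onto the orthogonal complement of $\mathbf\Phi\mathbf u_k$.

CGP [2, Section III-B] proceeds as follows. We leave out the update of $\mathbf y$, which does not feed back into the recursion.

1) Set $\mathbf r^0=\mathbf x$ and $\Gamma^0=\emptyset$.
2) For $k=1,\dots,n$:

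   a) Compute $\mathbf g=\mathbf\Phi^T\mathbf r^{k-1}$. Add an index maximising $|g_i|$ to $\Gamma^{k-1}$ to obtain $\Gamma^k$. Let $\mathbf g^k$ be the restriction of $\mathbf g$ to $\Gamma^k$.

   b) $p_j=\langle\mathbf\Phi\mathbf d^j,\mathbf\Phi\mathbf g^k\rangle$ for $j<k$.

   c) $\mathbf d^k=\mathbf g^k-\sum_{j<k}(p_j/\nu_j)\mathbf d^j$.

   d) $\mathbf c^k=\mathbf\Phi\mathbf d^k$ and $\nu_k=\|\mathbf c^k\|^2$.

   e) $\mathbf r^k=\mathbf r^{k-1}-\langle\mathbf r^{k-1},\mathbf c^k\rangle\mathbf c^k/\nu_k$.

In exact arithmetic $\mathbf g^k=\gamma_k\mathbf e_k$ and $\mathbf d^k=\gamma_k\mathbf u_k$, so that the residuals are those of OMP.

In an *$\epsilon$-run*, each quantity is evaluated from the previously computed ones and then receives an error of norm at most $\epsilon$ times the scale in table I. The error in $\mathbf d^k$ is supported on $\Gamma^k$. By the standard bounds for inner products [11, Chapter 3], a floating point run without overflow or underflow is an $\epsilon$-run, with $\epsilon$ equal to the unit roundoff times a polynomial in $M$ and $n$.

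TABLE I. SCALES OF THE LOCAL ERRORS.

| Quantity | Scale |
|---|---|
| $g_i$ | $\lVert\mathbf r^{k-1}\rVert$ |
| $p_j$ | $\lVert\mathbf d^j\rVert\,\lVert\mathbf g^k\rVert$ |
| $\mathbf d^k$ | $\lVert\mathbf g^k\rVert+\sum_{j<k}\lvert p_j/\nu_j\rvert\,\lVert\mathbf d^j\rVert$ |
| $\mathbf c^k$ | $\lVert\mathbf d^k\rVert$ |
| $\nu_k$ | $\lVert\mathbf c^k\rVert^2$ |
| $\mathbf r^k$ | $\lVert\mathbf r^{k-1}\rVert(1+\lVert\mathbf c^k\rVert^2/\lvert\nu_k\rvert)$ |

We write $\hat{\mathbf r}^k$ for the computed residual and $\hat\gamma_k$ for the computed entry of $\mathbf g$ selected in iteration $k$. Put $\hat{\mathbf u}_k=\mathbf d^k/\hat\gamma_k$ and $\hat\pi_k=\nu_k/\hat\gamma_k^2$. The *loss of conjugacy* is the symmetric matrix

$$\mathbf E=\hat{\mathbf U}^T\mathbf G\hat{\mathbf U}-\hat{\mathbf\Pi}. \tag{3}$$

## III. The Amplification Matrix

Define two unit lower triangular matrices by

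$$T_{kj}=U_{jk}^2,\qquad \mathbf Z=\mathbf T^{-1}. \tag{4}$$

We call $\mathbf Z$ the *amplification matrix*. It depends only on the selected atoms and their order. Squaring the entries of a well conditioned triangular matrix can make its inverse exponentially large, and this is the source of the instability.

### A. Error Propagation

*Theorem 1:* There is an absolute constant $C$ with the following property. Suppose that OMP has margin $\chi$ and that $|Z_{kj}|\le K\rho^{k-j}$ for $j\le k$, where $K,\rho\ge1$. Put $P=(2nK/(\lambda\chi))^C$.

If $P\rho^n\epsilon\le1$, then every $\epsilon$-run makes the same selections as OMP, and for $k\le n$

$$\max\Big\{\|\mathbf E_k\|,\ \|\hat{\mathbf u}_k-\mathbf u_k\|,\ |\hat\pi_k-\pi_k|,\ \frac{\|\hat{\mathbf r}^k-\mathbf r^k\|}{\|\mathbf x\|}\Big\}\le P\rho^k\epsilon. \tag{5}$$

If, in addition, the only errors are $\nu_k=(1+\epsilon_k)\|\mathbf c^k\|^2$, then with $f_k=-\pi_k\epsilon_k$

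$$\|\mathbf E-\mathbf U^T\operatorname{diag}(\mathbf Z\mathbf f)\mathbf U\|\le P(\rho^n\epsilon)^2. \tag{6}$$

*Proof:* Scale so that $\|\mathbf x\|=1$ and let $L=2nK/(\lambda\chi)$. We write $\tilde{\mathcal O}(t)$ for a quantity of norm at most $L^ct$, where $c$ is absolute and, in particular, independent of the iteration. Put

$$\omega_0=\epsilon,\qquad\omega_k=\epsilon+\|\mathbf E_k\|,\qquad\zeta_k=\epsilon+\omega_{k-1}^2.$$

Both sequences are non-decreasing. We prove by induction that the selections are correct, that the $l^{th}$ entry of $\hat{\mathbf u}_l$ is $1+\tilde{\mathcal O}(\epsilon)$, and that

$$\omega_l\le2nL^{c_1}\rho^l\epsilon, \tag{7}$$

with $c_1$ fixed below. The constant $C$ is chosen last, so that (7) makes $\omega_l$ smaller than any fixed negative power of $L$ that we need. Assume these statements for $l<k$.

*Accuracy of the earlier iterations.* Let $j<k$ and suppose that $\|\hat{\mathbf U}_{j-1}^{-1}\|\le2\|\mathbf V\|$. By (3), the first $j-1$ entries of $\mathbf G\hat{\mathbf u}_j$ form the vector $\hat{\mathbf U}_{j-1}^{-T}(E_{ij})_{i<j}=\tilde{\mathcal O}(\omega_j)$. The same entries of $\mathbf G\mathbf u_j$ vanish. Since $\|\mathbf G_{j-1}^{-1}\|\le1/\lambda$, we obtain

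$$\hat{\mathbf u}_j=\mathbf u_j+\tilde{\mathcal O}(\omega_j),\qquad \hat\pi_j=\hat{\mathbf u}_j^T\mathbf G\hat{\mathbf u}_j-E_{jj}=\pi_j+\tilde{\mathcal O}(\omega_j). \tag{8}$$

As $\omega_j$ is small, this gives $\|\hat{\mathbf U}_j^{-1}\|\le2\|\mathbf V\|$. Hence (8) holds for all $j<k$ with the same constants. Each application of step e) is then within $\tilde{\mathcal O}(\omega_{k-1})$ of the exact orthogonal projection, so that

$$\hat{\mathbf r}^{k-1}=\mathbf r^{k-1}+\tilde{\mathcal O}(\omega_{k-1}). \tag{9}$$

*The new direction.* By (9) and the margin, atom $k$ is selected and $\mathbf b:=\mathbf g^k/\hat\gamma_k=\mathbf e_k+\tilde{\mathcal O}(\omega_{k-1})$. With $\hat V_{jk}=p_j\hat\gamma_j/(\nu_j\hat\gamma_k)$, steps b) and c) read

$$\hat\pi_j\hat V_{jk}=\hat{\mathbf u}_j^T\mathbf G\mathbf b+\tilde{\mathcal O}(\epsilon),\qquad \hat{\mathbf u}_k=\mathbf b-\sum_{j<k}\hat V_{jk}\hat{\mathbf u}_j+\tilde{\mathcal O}(\epsilon). \tag{10}$$

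The constants in (10) use only $\|\mathbf b\|\le2$, $\|\hat{\mathbf u}_j\|\le2\lambda^{-1/2}$ and $\hat\pi_j\ge\lambda/2$, so they do not depend on those in (8). Because $b_k=1$, the $k^{th}$ entry of $\hat{\mathbf u}_k$ is $1+\tilde{\mathcal O}(\epsilon)$. By (2) and (8), $\hat V_{jk}=V_{jk}+\tilde{\mathcal O}(\omega_{k-1})$.

Multiply the second equation in (10) by $\hat{\mathbf u}_i^T\mathbf G$ and use the first. This gives

$$E_{ik}+\sum_{j<k}E_{ij}\hat V_{jk}=\tilde{\mathcal O}(\epsilon),\qquad i<k. \tag{11}$$

Replacing $\hat V_{jk}$ by $V_{jk}$, and using step d) for the diagonal entry, we find

$$(\mathbf E\mathbf V)_{ik}=\tilde{\mathcal O}(\zeta_k)\quad(i<k),\qquad E_{kk}=\tilde{\mathcal O}(\epsilon). \tag{12}$$

*Solving for the loss of conjugacy.* Work with leading $k\times k$ blocks. Let $\mathbf X=\mathbf V^T\mathbf E\mathbf V$, which is symmetric, and let $\boldsymbol\delta$ be its diagonal. By (12) in this and the earlier iterations,

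$$X_{il}=\sum_{j\le i}V_{ji}(\mathbf E\mathbf V)_{jl}=\tilde{\mathcal O}(\zeta_l),\qquad i<l\le k. \tag{13}$$

The diagonal of $\mathbf E=\mathbf U^T\mathbf X\mathbf U$ now gives

$$(\mathbf T\boldsymbol\delta)_l=E_{ll}-2\sum_{i<j\le l}U_{il}X_{ij}U_{jl}=\tilde{\mathcal O}(\zeta_l). \tag{14}$$

The bound on $\mathbf Z$ therefore yields, for an absolute constant $c_1$,

$$\omega_k\le L^{c_1}\sum_{l\le k}\rho^{k-l}\zeta_l. \tag{15}$$

By (7), $\rho^{-l}\zeta_l\le\epsilon+(2nL^{c_1})^2\rho^n\epsilon^2\le2\epsilon$ if $C$ is large enough. Thus (7) holds for $l=k$, which closes the induction. Estimates (7), (8) and (9) then hold up to iteration $n$ and prove (5).

If only the $\nu_k$ are perturbed, the error terms in (10) and (11) are absent. The right hand side of (13) becomes $\tilde{\mathcal O}(\omega_{l-1}^2)$, and

$$E_{ll}=-\epsilon_l\hat{\mathbf u}_l^T\mathbf G\hat{\mathbf u}_l=f_l+\tilde{\mathcal O}(\omega_l^2).$$

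Equations (14) and (7) give $\mathbf X=\operatorname{diag}(\mathbf Z\mathbf f)+\tilde{\mathcal O}(\rho^{2n}\epsilon^2)$, which is (6). ■

### B. A Stable Normalisation

Only the diagonal of $\mathbf X$ is amplified, and this diagonal is determined by the formula for $\nu_k$. Consider replacing that formula by

$$\nu_k=\langle\mathbf\Phi\mathbf d^k,\mathbf\Phi\mathbf g^k\rangle, \tag{16}$$

computed like the $p_j$, with error scale $\|\mathbf d^k\|\|\mathbf g^k\|$. Nothing changes in exact arithmetic. By step c), (16) equals $\|\mathbf\Phi\mathbf g^k\|^2-\sum_{j<k}p_j^2/\nu_j$, so it is the normalisation of [8] transferred to CGP. The implementation in [2] already stores the rows $(\mathbf d^j)^T\mathbf G$, so that (16) costs one inner product of length $k$.

*Corollary 1:* With the normalisation (16), the conclusions of Theorem 1 on the selections and (5) hold with $K=\rho=1$ and no assumption on $\mathbf Z$.

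*Proof:* Equation (16) gives $\hat\pi_k=\hat{\mathbf u}_k^T\mathbf G\mathbf b+\tilde{\mathcal O}(\epsilon)$. Substituting for $\mathbf b$ from (10) shows that (11) also holds for $i=k$. The cases $i<k$ give $E_{ik}=\tilde{\mathcal O}(\omega_{k-1})$, and hence $(\mathbf E\mathbf V)_{kk}=\tilde{\mathcal O}(\zeta_k)$. Now (13) also covers $i=l$, so that $\omega_k\le L^{c_1}\zeta_k$. This replaces (14) and (15). ■

## IV. Worst Case Growth

We return to the original normalisation. Column $j$ of $\mathbf Z$ is the vector $\boldsymbol\delta$ with $\delta_i=0$ for $i<j$, with $\delta_j=1$, and with

$$\sum_{i\le k}U_{ik}^2\delta_i=0,\qquad k>j. \tag{17}$$

### A. Greedy Selection

A single step of (17) can multiply the solution by a factor of order $1/\lambda$. Under the greedy rule, however, the part of $\mathbf u_k$ that can grow as $\lambda\to0$ is a multiple of $\mathbf u_{k-1}$, and the square of this part cancels.

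*Theorem 2:* If the atoms are in the order selected by OMP for some signal, then

$$|Z_{kj}|\le\lambda^{-1}\big(28\,\lambda^{-1/4}\big)^{k-j},\qquad j\le k. \tag{18}$$

*Proof:* Put $s=\lambda^{-1/2}$. We first bound the growth of the selected correlations.

For $l<k$, the vector $\mathbf r^{l-1}-\mathbf r^{k-1}$ is the projection of $\mathbf r^{l-1}$ onto the span of the first $k-1$ atoms. At most $k-l$ of these atoms have a non-zero inner product with $\mathbf r^{l-1}$, and each inner product has modulus at most $|\gamma_l|$. The projection therefore has norm at most $s\sqrt{k-l}\,|\gamma_l|$. Since also $|\langle\phi_k,\mathbf r^{l-1}\rangle|\le|\gamma_l|$,

$$|\gamma_k/\gamma_l|\le(1+k-l)s,\qquad l\le k.$$

Define $t(k,l)=2^{l-k}|\gamma_k/\gamma_l|$. Then

$$A_k:=\sum_{l\le k}t(k,l)\le4s,\qquad t(k,k-1)A_{k-1}\le A_k, \tag{19}$$

where the second inequality follows from $t(k,k-1)\,t(k-1,l)=t(k,l)$.

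Next let $F_{li}=\langle\phi_i,\mathbf r^{l-1}\rangle/\gamma_l$. This matrix is unit upper triangular, and the greedy rule bounds its entries by one in modulus. By back substitution, as in [11, Chapter 8], the columns $\mathbf w_l$ of $\mathbf F^{-1}$ satisfy $|(\mathbf w_l)_i|\le2^{l-i}$ for $i\le l$.

The inner product $\langle\mathbf\Phi\mathbf u_k,\mathbf r^{l-1}\rangle$ equals $\gamma_k$ for $l\le k$ and vanishes for $l>k$. This determines $\mathbf F\mathbf u_k$ and shows that

$$\mathbf u_k=\sum_{l\le k}\frac{\gamma_k}{\gamma_l}\mathbf w_l=\mathbf w_k+\frac{\gamma_k}{\gamma_{k-1}}\mathbf u_{k-1}. \tag{20}$$

Let $\boldsymbol\delta$ be column $j$ of $\mathbf Z$ and write $[\mathbf a,\mathbf b]=\sum_i\delta_ia_ib_i$. For $k\ge j+2$, both $[\mathbf u_k,\mathbf u_k]$ and $[\mathbf u_{k-1},\mathbf u_{k-1}]$ vanish by (17). Hence

$$[\mathbf w_k,\mathbf w_k]+2\sum_{l<k}\frac{\gamma_k}{\gamma_l}[\mathbf w_k,\mathbf w_l]=0.$$

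Here $\delta_k$ occurs only in the first term, with coefficient one. Setting $z_i=4^{j-i}|\delta_i|$, we obtain

$$z_k\le2\sum_{i<k}z_i\sum_{l=i}^kt(k,l),\qquad k\ge j+2. \tag{21}$$

Let $S_k=\sum_{i\le k}z_i$. For $k\ge j+3$, inequalities (19) and (21) give $z_{k-1}\le2A_{k-1}S_{k-2}\le8sS_{k-2}$ and

$$\begin{aligned}z_k&\le2A_kS_{k-2}+2\big(1+t(k,k-1)\big)z_{k-1}\\&\le(6A_k+4A_{k-1})S_{k-2}\le40sS_{k-2}.\end{aligned}$$

Thus $S_k\le49sS_{k-2}$, so that two iterations cost only one factor of $s$.

To start the recursion, note that $S_j=1$ and that $|\delta_{j+1}|=U_{j,j+1}^2\le s^2$ by (2). Therefore $S_{j+1}\le2s^2$, and (21) gives $S_{j+2}\le18s^3$. It follows that $S_k\le s^2(49s)^{(k-j)/2}$ for all $k\ge j$. Finally $|\delta_k|\le4^{k-j}S_k$, which is (18). ■

### B. A Dictionary Attaining the Exponent

*Theorem 3:* Let $0<\lambda\le1/125$ and let $n\ge4$ be even. There are $n$ unit norm atoms, whose Gram matrix has its spectrum in $[\lambda,8]$, a signal with $\|\mathbf x\|^2\le3n$, and a number $\rho\ge(20\lambda)^{-1/4}$ depending only on $\lambda$, with the following properties.

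1) OMP has margin $\sqrt\lambda/(2n^2)$ and ends with $\mathbf r^n=\mathbf0$.
2) Let CGP be run with the single error $\nu_1=(1+\epsilon)\|\mathbf c^1\|^2$. If $0<\rho^n\epsilon\le(n/\lambda)^{-C'}$, where $C'>0$ is an absolute constant, then

$$\|\hat{\mathbf r}^n\|\ge\rho^n\epsilon. \tag{22}$$

*Proof:* Put $n=2m$, $\eta=\sqrt{5\lambda}\le1/5$ and $\theta=\sqrt{1-\eta^2}$. For an orthonormal basis $\mathbf q_1,\dots,\mathbf q_n$, define $\phi_1=\mathbf q_1$ and

$$\phi_{2i}=\theta\phi_{2i-1}+\eta\mathbf q_{2i},\qquad \phi_{2i+1}=\tfrac12(\mathbf q_{2i}-\phi_{2i-1})+\tfrac1{\sqrt2}\mathbf q_{2i+1}. \tag{23}$$

These atoms have unit norm, and the first $k$ of them span the same space as $\mathbf q_1,\dots,\mathbf q_k$.

*Conditioning.* Write

$$\mathbf z=\mathbf\Phi\mathbf y=\sum_i\alpha_i\phi_{2i-1}+\sum_i\beta_i\mathbf q_{2i},\qquad\alpha_i=y_{2i-1}+\theta y_{2i},\quad\beta_i=\eta y_{2i}.$$

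The odd atoms have Gram matrix $(-1/2)^{|i-l|}$, whose norm is at most three. Hence $\|\mathbf z\|\le(\sqrt6+\eta)\|\mathbf y\|\le\sqrt8\|\mathbf y\|$.

Conversely, substitute $\mathbf q_1=\phi_1$ and $\mathbf q_{2i+1}=\sqrt2\phi_{2i+1}+(\phi_{2i-1}-\mathbf q_{2i})/\sqrt2$ into the orthonormal expansion of $\mathbf z$. This gives $\|\boldsymbol\alpha\|\le(3/\sqrt2)\|\mathbf z\|$ and $\|\boldsymbol\beta\|\le\sqrt{3/2}\,\|\mathbf z\|$. Therefore

$$\|\mathbf y\|\le\|\boldsymbol\alpha\|+\frac{\sqrt2}{\eta}\|\boldsymbol\beta\|\le\frac{\sqrt5}{\eta}\|\mathbf z\|=\lambda^{-1/2}\|\mathbf z\|.$$

*Selection.* Let $t_i=2-i/m$ for $0\le i\le m$, and take

$$\mathbf x=-\mathbf q_1+\sum_{i=1}^mt_i\mathbf q_{2i}-\frac1{\sqrt2}\sum_{i=1}^{m-1}t_i\mathbf q_{2i+1}.$$

Then $\|\mathbf x\|^2\le3n$. Suppose that the first $k-1$ atoms have been selected, so that $\mathbf r^{k-1}$ is $\mathbf x$ with its first $k-1$ coordinates removed. The correlations $g_i=\langle\phi_i,\mathbf r^{k-1}\rangle$ vanish for $i<k$, and (23) gives

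$$g_{2l}=\theta g_{2l-1}+\eta t_l,\qquad g_{2l+1}=-\tfrac12g_{2l-1},\qquad 2l\ge k.$$

If $k=2i$, all odd correlations vanish and $g_{2l}=\eta t_l$ for $l\ge i$. Atom $k$ wins by at least $\eta/m$.

If $k=2i-1$, put $t=t_{i-1}\ge1$, so that $g_k=-t/2$. Then $|g_{k+1}|=\theta t/2-\eta t_i\le t/2-\eta$. All later correlations are at most $t/4+\eta t\le t/2-1/20$ in modulus.

In both cases atom $k$ wins by at least $\eta/(4m)$. Dividing by $\|\mathbf x\|$ proves the first assertion.

*Amplification.* From (23),

$$\mathbf u_{2i}=\mathbf e_{2i}-\theta\mathbf e_{2i-1},\qquad \mathbf u_{2i+1}=\mathbf e_{2i+1}-\frac1{2\eta}\mathbf e_{2i}+\frac{\theta+\eta}{2\eta}\mathbf e_{2i-1}.$$

Equations $2i$ and $2i+1$ of (17) therefore give

$$\delta_{2i}=-\theta^2\delta_{2i-1},\qquad\delta_{2i+1}=-\rho^2\delta_{2i-1},\qquad\rho^2=\frac14+\frac\theta{2\eta}. \tag{24}$$

We have $0.5/\eta\le\rho^2\le0.55/\eta$, and in particular $\rho\ge(20\lambda)^{-1/4}$. Recursion (24) determines the odd columns of $\mathbf Z$. An even column starts with $1$ and $-1/(4\eta^2)$, and then follows (24). Theorem 1 thus applies with $K=\eta^{-2}$, and its constant $P$ is at most a fixed power of $n/\lambda$.

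In (6) we have $\mathbf f=-\epsilon\mathbf e_1$. The supports of $\mathbf u_{n-1}$ and $\mathbf u_n$ meet only in the index $n-1$, so that

$$\big||E_{n-1,n}|-\theta\rho^{n-2}\epsilon\big|\le P(\rho^n\epsilon)^2.$$

Iterations $n-1$ and $n$ introduce no new errors. Hence $\hat{\mathbf r}^{n-1}$ is orthogonal to $\mathbf\Phi\hat{\mathbf u}_{n-1}$, and

$$\langle\hat{\mathbf r}^n,\mathbf\Phi\hat{\mathbf u}_{n-1}\rangle=-\frac{\langle\hat{\mathbf r}^{n-1},\mathbf\Phi\hat{\mathbf u}_n\rangle}{\hat\pi_n}\,E_{n-1,n}.$$

In the exact run the fraction equals $1/\eta$ and $\|\mathbf\Phi\mathbf u_{n-1}\|=1/\sqrt2$. For $C'$ large enough, (5) shows that the fraction is at least $0.9/\eta$ and that $\|\mathbf\Phi\hat{\mathbf u}_{n-1}\|\le1$. Also $|E_{n-1,n}|\ge0.9\,\theta\rho^{n-2}\epsilon$. We conclude that

$$\|\hat{\mathbf r}^n\|\ge0.81\,\theta\rho^{n-2}\epsilon/\eta\ge\rho^n\epsilon.\qquad\blacksquare$$

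The example can be made overcomplete by adding three atoms in two further orthogonal dimensions. These atoms are never selected.

To see the size of the effect, take $\eta=0.01$. The dictionary (23) then has condition number below $700$ for every $n$. Yet (24) gives $Z_{21,1}>50^{10}>2^{53}$, so that after 21 atoms the amplification exceeds the reciprocal of the double precision unit roundoff.

### C. Required Precision

Fix $n$, $\lambda$, a margin $\chi$ and a tolerance $\tau$. Let $\epsilon^*$ be the supremum of those $\epsilon$ for which every $\epsilon$-run, on every problem with these parameters, makes the selections of OMP and satisfies $\|\hat{\mathbf r}^n-\mathbf r^n\|\le\tau\|\mathbf x\|$.

*Corollary 2:* Let $n\ge4$ be even, $\lambda\le1/125$, $\chi\le\sqrt\lambda/(2n^2)$ and $0<\tau\le(n/\lambda)^{-C'-1}$. Then

$$\log_2\frac1{\epsilon^*}=\frac n4\log_2\frac1\lambda+\mathcal O\Big(n+\log\frac1{\lambda\chi\tau}\Big). \tag{25}$$

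With the normalisation (16), the same quantity is at most $\mathcal O(\log(n/(\lambda\chi\tau)))$.

*Proof:* By Theorems 1 and 2, $\epsilon=\tau P^{-1}(28\lambda^{-1/4})^{-n}$ suffices, where $P$ is formed with $K=1/\lambda$.

In Theorem 3, the choice $\epsilon=2\tau\|\mathbf x\|\rho^{-n}$ is admissible and violates the tolerance. Hence $\epsilon^*\le\rho^{-n}\le(20\lambda)^{n/4}$. The last assertion follows from Corollary 1. ■

### D. Arbitrary Order

The next result shows that the exponent $1/4$ depends on the greedy rule.

*Theorem 4:* For unit norm atoms in any order,

$$|Z_{kj}|\le\lambda^{-2/3}(2/\lambda)^{(k-j)/3},\qquad j\le k. \tag{26}$$

There is an absolute constant $c>0$ such that, for every sufficiently small $\lambda$ and every $i\ge1$, some sequence of $3i+1$ unit norm atoms with eigenvalue bound $\lambda$ has $|Z_{3i+1,1}|\ge(c/\lambda)^i$.

*Proof:* Let $\boldsymbol\delta$ be column $j$ of $\mathbf Z$. By (17) and (2), step $l$ increases the largest of the $|\delta_i|$ by a factor of at most $\|\mathbf u_l\|^2\le\pi_l/\lambda$. Thus

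$$|\delta_k|\le\prod_{l=j+1}^k\frac{\pi_l}\lambda. \tag{27}$$

For a second bound, let $\mathbf R=\mathbf\Pi^{1/2}\mathbf V$. Its columns have unit norm, because $\mathbf R^T\mathbf R=\mathbf G$. Put $\mathbf\Omega=\mathbf R^{-T}\operatorname{diag}(\boldsymbol\delta)\mathbf R^{-1}$. The only non-zero entry of $\mathbf\Omega_j$ is $1/\pi_j$, and $\Omega_{ll}=0$ for $l>j$.

Since $\mathbf\Omega\mathbf R$ is lower triangular,

$$(\Omega_{il})_{i<l}=-\pi_l^{-1/2}\,\mathbf\Omega_{l-1}(R_{il})_{i<l}.$$

For $l>j$, the squared Frobenius norm therefore grows from $\mathbf\Omega_{l-1}$ to $\mathbf\Omega_l$ by a factor of at most $1+2(1-\pi_l)/\pi_l\le2/\pi_l$. As $\delta_k=(\mathbf R^T\mathbf\Omega\mathbf R)_{kk}$,

$$\delta_k^2\le\|\mathbf\Omega_k\|_F^2\le\lambda^{-2}\prod_{l=j+1}^k\frac2{\pi_l}. \tag{28}$$

Multiplying (27) and (28) proves (26).

For the lower bound, let $0<\eta\le1/2$ and $\theta=\sqrt{1-\eta^2}$. Take $\phi_1=\mathbf q_1$ and

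$$\begin{aligned}\phi_{3i-1}&=\theta\phi_{3i-2}+\eta\mathbf q_{3i-1},\qquad\phi_{3i}=\theta\phi_{3i-2}+\eta\mathbf q_{3i},\\ \phi_{3i+1}&=\tfrac12(\mathbf q_{3i-1}+\mathbf q_{3i})+\tfrac1{\sqrt2}\mathbf q_{3i+1}.\end{aligned}$$

Each $\mathbf q_k$ is a combination of $\phi_{k-3},\dots,\phi_k$ with coefficients $\mathcal O(1/\eta)$. Hence $\|\mathbf\Phi^{-1}\|=\mathcal O(1/\eta)$, and we may take $\eta^2$ to be a fixed multiple of $\lambda$. For the first column of $\mathbf Z$, (17) gives $\delta_{3i-1}=\delta_{3i}=-\theta^2\delta_{3i-2}$ and

$$\delta_{3i+1}=-\frac{\delta_{3i}+\delta_{3i-1}+4\theta^2\delta_{3i-2}}{4\eta^2}=-\frac{\theta^2}{2\eta^2}\,\delta_{3i-2}.\qquad\blacksquare$$

## V. Well Conditioned Dictionaries

By (6), the norm $\|\mathbf Z\|_\infty$ measures the combined first order effect of errors in all the $\nu_k$. Its worst case value can be found exactly.

*Theorem 5:* Let $0<\lambda<1$. Taken over all $n$ and all OMP runs on unit norm atoms with eigenvalue bound $\lambda$,

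$$\sup\|\mathbf Z\|_\infty=\begin{cases}\dfrac{4\lambda}{5\lambda-1},&\lambda>1/5,\\[2mm]\infty,&\lambda\le1/5.\end{cases} \tag{29}$$

Moreover, if $\lambda\ge1/5$ then $|Z_{kj}|\le1$, so that Theorem 1 applies with $K=\rho=1$.

*Proof:* Write $\mathbf u_k=\mathbf e_k-\mathbf w$, so that $\mathbf\Phi\mathbf w$ is the projection of $\phi_k$ onto the span of the earlier atoms. The reflected vector $\phi_k-2\mathbf\Phi\mathbf w$ has unit norm. Hence $1\ge\lambda(1+4\|\mathbf w\|^2)$, and

$$\|\mathbf T-\mathbf I\|_\infty\le\frac{1-\lambda}{4\lambda}.$$

For $\lambda>1/5$, the Neumann series gives the upper bound in (29). For $\lambda\ge1/5$, induction in (17) gives $|Z_{kj}|\le1$.

For the lower bound, fix $\mu\in(\lambda,1)$ and an integer $h\ge1$. Put $v=\sqrt{\mu(1-\mu)}$ and $\sigma=(v/2\mu)^2=(1-\mu)/(4\mu)$. Index the coordinates by the nodes, other than the root, of a complete $B$-ary tree of depth $h+1$. Give the leaves level $0$ and the children of the root level $h$, and order the nodes by increasing level. Below, $B\to\infty$ with $\mu$ and $h$ fixed, and all estimates are uniform over the nodes.

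Let $\mathbf Q$ be the orthogonal projection that averages over each group of siblings. Let $\mathbf m_p$ be the indicator of the children of $p$, scaled to unit norm, with $\mathbf m_p=\mathbf0$ for a leaf. Define $\mathbf J$ by $\mathbf J\mathbf e_p=\mathbf m_p$. Then $\|\mathbf J\|\le1$, $\mathbf Q\mathbf J=\mathbf J$ and $\|\mathbf Q\mathbf e_p\|=B^{-1/2}$. Put

$$\mathbf H=\mathbf I-\mathbf Q+2\mu\mathbf Q+v\big(\mathbf J(\mathbf I-\mathbf Q)+(\mathbf I-\mathbf Q)\mathbf J^T\big).$$

If $a=\|(\mathbf I-\mathbf Q)\mathbf z\|$ and $b=\|\mathbf Q\mathbf z\|$, then

$$\mathbf z^T\mathbf H\mathbf z\ge a^2+2\mu b^2-2vab=\mu\|\mathbf z\|^2+\big(\sqrt{1-\mu}\,a-\sqrt\mu\,b\big)^2.$$

Every diagonal entry of $\mathbf H$ equals $1-(1-2\mu)/B$. Dividing by this number gives the Gram matrix $\mathbf G$ of a set of unit norm atoms, with eigenvalues at least $\lambda$ once $B$ is large.

We have $\mathbf H\mathbf e_p=\mathbf e_p+v\mathbf m_p+\mathcal O(B^{-1/2})$. If $p$ is not a leaf, we also have $\mathbf H\mathbf m_p=2\mu\mathbf m_p+v\mathbf e_p+\mathcal O(B^{-1/2})$. Thus $\mathbf H$ maps $\mathbf e_p-(v/2\mu)\mathbf m_p$ to within $\mathcal O(B^{-1/2})$ of a multiple of $\mathbf e_p$.

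The vector $\mathbf e_p-(v/2\mu)\mathbf m_p$ differs from $\mathbf u_p$ only in coordinates preceding $p$, and $\mathbf H\mathbf u_p$ vanishes in those coordinates. Inverting the corresponding block of $\mathbf H$ gives

$$\mathbf u_p=\mathbf e_p-\frac v{2\mu}\mathbf m_p+\mathcal O(B^{-1/2}) \tag{30}$$

in the Euclidean norm.

Since $\|\mathbf H\|$ is bounded, it follows that $\langle\phi_i,\mathbf\Phi\mathbf u_p\rangle=\mathcal O(B^{-1/2})$ for $i\ne p$, whereas $\langle\phi_p,\mathbf\Phi\mathbf u_p\rangle=\pi_p\ge\lambda$. Take $\mathbf x=\sum_kt^k\mathbf\Phi\mathbf u_k$. After the first $k-1$ atoms, its residual is $t^k(\mathbf\Phi\mathbf u_k+\mathcal O(t))$. For large $B$ and small $t>0$, OMP therefore selects the atoms in the stated order.

Finally, for $p$ at level $\ell$, set $\delta_p=(-1)^\ell(1+\sigma+\dots+\sigma^\ell)$. By (30), $(\mathbf T\boldsymbol\delta)_p=(-1)^\ell+\mathcal O(B^{-1/2})$. Hence

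$$\liminf_{B\to\infty}\|\mathbf Z\|_\infty\ge1+\sigma+\dots+\sigma^h.$$

Letting $h\to\infty$ and then $\mu\downarrow\lambda$ proves (29). ■

In particular, suppose that a dictionary of unit norm atoms has a restricted isometry constant of order $n$ at most $4/5$. Then we may take $\lambda=1/5$ for every signal, and the rounding errors of unmodified CGP are amplified only polynomially in $n$ and $1/\chi$.

## VI. Discussion and Conclusion

Avoiding matrix inversion does not by itself make an implementation of OMP stable. In the worst case, Conjugate Gradient Pursuit loses a fixed number of bits with every atom, even though the condition number stays bounded and the selections have inverse polynomial margins. For small $\lambda$ this loss is $\frac14\log_2(1/\lambda)+\mathcal O(1)$ bits per atom. The greedy rule lowers the exponent from $1/3$ to $1/4$.

The growth enters through the stored squared norms $\nu_k$. It does not occur for $\lambda\ge1/5$, and the normalisation (16) removes it for all $\lambda$ at the cost of one short inner product per iteration.

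The value $1/5$ is the exact threshold for bounded amplification. We have not determined the threshold at which the growth becomes exponential, which Theorems 3 and 5 place between $1/125$ and $1/5$. The constant multiplying $\lambda^{-1/4}$ in the worst case rate also remains open.
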